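# Natural priors and conjugacy in Bayesian nonparametrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which nonparametric priors are both natural and conjugate. We consider priors that depend functorially on finitely many measures, and we ask that a bounded number of measures still suffices after any sequence of Bayesian updates and mergers of outcomes. We prove that, apart from a component with boundedly many atoms, such a prior is a mixture of Dirichlet measures plus a finite linear combination of explicit terms. These terms are obtained by adding finitely many random atoms to the parameter of a Dirichlet measure. Conversely, every prior made of these two parts has the required property. No independence or regularity assumption is made. For families indexed by a single measure, conjugacy for one observation already forces the Dirichlet measure or one of its two degenerate limits.

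## 1 Introduction

Bayesian inference about an unknown distribution on a sample space $\mathcal X$ starts from a prior, that is, a probability measure on the space $\mathcal P(\mathcal X)$ of probability measures. The prior is updated when data arrive, and it is pushed forward when outcomes are merged. One would like a family of priors that is closed under both operations and whose members have a short description. We first recall what is known about such families.

Ferguson [6] constructed the Dirichlet measures $\mathcal D(\alpha)$, which are indexed by one finite measure $\alpha$ and are updated by $\alpha\mapsto\alpha+\delta_x$. Antoniak [1] studied their mixtures. Danos and Garnier [2] showed that $\mathcal D$ is a natural transformation on Polish spaces. Jost, Lê and Tran [9, §4] proved this on all measurable spaces, and proposed functorial constructions as a source of priors with manageable posteriors. The purpose of this paper is to find out how far that proposal can go when manageable means conjugate.

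We write $\mathcal P^2(\mathcal X)=\mathcal P(\mathcal P(\mathcal X))$, and $\mathcal S(\mathcal X)$ for the space of finite signed measures.

**Definition 1.1.**

1. A *natural prior in $d$ measures* is a collection of maps $\Pi:\mathcal P(\mathcal X)^d\to\mathcal P^2(\mathcal X)$, one for each measurable space, that commutes with push-forward under all measurable maps. A *signed natural prior* is defined in the same way, with values in $\mathcal S(\mathcal P(\mathcal X))$.
2. A prior over a finite set has *order at most $m$* if it is a value of some signed natural prior in $m$ measures.
3. A natural prior $\Pi$ is *conjugable of order $m$* if the following holds. Start from any $\Pi(\mu)$ over a finite set. Apply finitely many updates by observations of positive probability, and push-forwards to finite sets, in any succession. Then the result has order at most $m$.

**Remark 1.2.** The signed natural prior in (2) may depend on the data in an arbitrary way. Thus hyperparameters that are not attached to points of $\mathcal X$, such as total masses or mixing distributions, are unrestricted. In particular, if a family of natural priors in $m$ measures is closed under updating, then all its members are conjugable. Allowing signs weakens the hypothesis: a formula has to be positive only at the hyperparameters where it is used.

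Put $[d]=\{1,\dots,d\}$. For $\theta\in[0,\infty)^d\setminus\{0\}$ write $\theta\cdot\mu=\sum_c\theta_c\mu_c$ and $|\theta|=\sum_c\theta_c$. For $L\ge0$, $\mathbf c\in[d]^L$ and $\mathbf r\in(0,\infty)^L$ let

$$\mathcal D_{\theta,\mathbf c,\mathbf r}(\mu)=\int\mathcal D\Big(\theta\cdot\mu+\sum_{i=1}^Lr_i\delta_{y_i}\Big)\,\mu_{c_1}(dy_1)\cdots\mu_{c_L}(dy_L).$$

This is the law of $w_0P+\sum_iw_i\delta_{Y_i}$, where $P\sim\mathcal D(\theta\cdot\mu)$, $Y_i\sim\mu_{c_i}$ and $w\sim Dir(|\theta|,r_1,\dots,r_L)$ are independent. Through the density of $w$ it extends holomorphically, as a complex measure, to $\operatorname{Re}r_i>0$. We call these maps and their partial derivatives in $\mathbf r$ *elementary terms* with parameter $\theta$.

**Theorem 1.3 (Main Theorem).** *Let $\Pi$ be a natural prior in $d$ measures that is conjugable of order $m$. Then on every measurable space*

$$\Pi(\mu)=\Pi^0(\mu)+\int\mathcal D(\theta\cdot\mu)\,\kappa(d\theta)+\Xi(\mu),\tag{1.1}$$

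*where*

- *$\Pi^0$ is a nonnegative multiple of a natural prior that selects convex combinations of $\mu_1,\dots,\mu_d$ and a bounded number of Dirac measures;*
- *$\kappa$ is a finite nonnegative measure on $[0,\infty)^d\setminus\{0\}$;*
- *$\Xi$ is a finite linear combination of elementary terms, in which at most $m+2$ values of $\theta$ occur.*

*Conversely, every natural prior of the form (1.1) with $\Pi^0=0$ is conjugable.*

The component $\Pi^0$ is parametric, so the theorem gives a necessary and sufficient condition in the nonparametric case. The term $\Xi$ cannot be omitted, even for positive families with $m=2$ (Example 5.3).

The closest earlier result is due to James, Lijoi and Prünster [7]. They proved that the Dirichlet process is the only conjugate member of the class of normalized homogeneous random measures with independent increments. The recent survey [14] refers to that result when it calls the Dirichlet process "largely the only" nonparametric prior with parametric conjugacy. Quasi-conjugacy was characterized within the Gibbs-type priors in [13]. Other characterizations prescribe an independence property or a form of the predictive or posterior distribution [3, 5, 12, 15]. Theorem 1.3 assumes no such structure, and it allows any finite number of additional measures. Corollary 5.2 gives the resulting strengthening of [7].

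In Section 2 we translate conjugacy into relations in a differential ideal. In Section 3 we solve these relations and obtain the conditional distribution of finitely many atoms given the others. In Section 4 we pass to Sethuraman's coordinates and prove the Main Theorem. In Section 5 we derive characterizations of Dirichlet measures. Throughout, a vector is *positive* if all its coordinates are, $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_c$ is the $c$-th unit vector.

## 2 Natural priors and their sampling ideals

In this section we first describe natural priors by random configurations of atoms, following Kingman's theory of exchangeable partitions (see [17]). Then we attach an ideal to a natural prior and find the relations that conjugacy imposes on it (Propositions 2.4 and 2.6).

### 2.1 Configurations

A *configuration* $\zeta$ consists of a vector $b\in[0,1]^d$, called the *dust*, and a countable multiset of *atoms* $(s_i,c_i)\in(0,1]\times[d]$, with total mass $|\zeta|=|b|+\sum s_i\le1$. We call $c_i$ the *colour* of the atom and denote the number of atoms by $K(\zeta)$.

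**Proposition 2.1.** *For every natural prior $\Pi$ there is a probability measure $\nu$ on configurations of mass $1$ such that $\Pi(\mu)$ is the law of $b\cdot\mu+\sum_is_i\delta_{Y_i}$. Here $\zeta\sim\nu$ and, given $\zeta$, the $Y_i\sim\mu_{c_i}$ are independent.*

*Proof.* A prior is determined by its images over finite sets. Every $d$-tuple of probability measures on a finite set is an image of the $d$ Lebesgue measures on $[0,1]\times[d]$. It therefore suffices to treat this space.

We use Kallenberg's theorem [10, Ch. 1]. A finite random measure on $[0,1]$ whose law is invariant under Lebesgue-preserving maps has the form $b\,\mathrm{Leb}+\sum s_i\delta_{U_i}$, with i.i.d. uniform $U_i$ independent of $(b,(s_i))$. By naturality this applies to the restriction to each copy of $[0,1]$, also after conditioning on an event determined by the other restrictions. Hence, given the sizes, the $d$ restrictions are independent and have the stated laws. ∎

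### 2.2 The sampling ideal

Let $R=\mathbb R[x_{n,c}:n\ge1,\ c\in[d]]$, with the derivation $\partial x_{n,c}=x_{n+1,c}$. For vectors $g,h$ put $x_n(g)=\sum_cg_cx_{n,c}$ and $\partial_hf=\partial f+x_1(h)f$.

For $\omega=(z,g)$ with $\operatorname{Re}z\ge1$ and $g\in\mathbb C^d$, define an operator on complex measures on configurations by

$$(T_\omega\sigma)(G)=\int\sum_{(s,c)\in\zeta}s^zg_c\,G\big(\zeta\setminus(s,c)\big)\,\sigma(d\zeta),$$

where $G$ is bounded and measurable. These operators have norm at most $\max_c|g_c|$. They commute with each other and with multiplication by $b_c$. Let $f\mapsto T_f$ be the algebra homomorphism that sends $x_{n,c}$ to $T_{(n,\mathbf 1_c)}$ for $n\ge2$, and $x_{1,c}$ to $T_{(1,\mathbf 1_c)}+b_c$. Put

$$p(f)=(T_f\nu)(1),\qquad I=\{f\in R:\ p(fR)=0\}.$$

Thus $p(x_{n_1,c_1}\cdots x_{n_k,c_k})$ is the probability that a sample, grouped by the atoms from which its members were drawn, forms a given partition with block sizes $n_j$ and colours $c_j$. Draws from the dust form singletons.

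**Lemma 2.2.**

1. *$I$ is an ideal and $\partial I\subset I$.*
2. *$f\in I$ if and only if $T_f\nu=0$.*
3. *If the sets $B_j$ are disjoint, $B_j'\subset B_j$, $h_j=\mu(B_j)\in\mathbb R^d$ and $g_j=\mu(B_j')$, then*

$$\int\prod_jP(B'_j)P(B_j)^{n_j}\,\Pi(\mu)(dP)=p\Big(\prod_j\partial_{h_j}^{n_j}x_1(g_j)\Big).$$

*Proof.* A further draw either joins a block or opens a new one. This gives (3), and also

$$p(f)=p(\partial_{\mathbf 1}f).\tag{2.1}$$

If $f\in I$, then (2.1) applied to $ff'$ gives $p((\partial f)f')=0$. This proves (1).

For (2), note that $p(ff')=(T_f\nu)(G_{f'})$, where $G_{f'}(\eta)=(T_{f'}\delta_\eta)(1)$. The functions $G_{f'}$ form the algebra generated by the total mass of each colour and the power sums $\sum_{c_i=c}s_i^n$, $n\ge2$. These countably many bounded functions separate configurations. Hence the algebra determines measures, by the monotone class theorem. ∎

### 2.3 Relations imposed by conjugacy

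**Lemma 2.3.** *Consider a prior of order at most $m$ over a finite set, and distinct points $o_0,\dots,o_m$. There is a unit vector $\lambda\in\mathbb R^{m+1}$ such that $\sum_j\lambda_jP\{o_j\}$ is orthogonal to every bounded function $G$ of the masses of the remaining points.*

*Proof.* Write the prior as $\Psi(\mu')$, and $\mu'$ as an image of the Lebesgue measures on $[0,1]\times[m]$. Let $U$ be the preimage of $\{o_0,\dots,o_m\}$. Then $B\mapsto\int P(B)\,G\,d\Psi(\mathrm{Leb})$ is a finite signed measure on $U$. By naturality, its value at $B$ depends only on the $m$ Lebesgue measures of $B$. So it is a linear combination of these measures. Any unit vector $\lambda$ with $\sum_j\lambda_j\mu'\{o_j\}=0$ in $\mathbb R^m$ therefore works. ∎

From now until the end of Section 4.1, $\Pi$ is conjugable of order $m$.

**Proposition 2.4.** *Let $h_0,\dots,h_m\in[0,\infty)^d$ be such that $\mathbf 1-\sum h_j$ is positive. Let each $Y_j$ be either $1$ or $\partial_{h_j}^{n_j}x_1(g_j)$, with $n_j\geq0$ and $g_j$ positive. Then for some unit vector $\lambda$,*

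$$\sum_j\lambda_j\,(\partial_{h_j}Y_j)\prod_{l\ne j}Y_l\in I.\tag{2.2}$$

*Proof.* By compactness of the unit sphere we may assume that the $h_j$ are positive. By scaling we may assume $g_j\le h_j$.

Take a finite set containing disjoint subsets $B_j$ of mass $h_j$, each with a point $B_j'$ of mass $g_j$. For each $c$, let it also contain $q$ further points of mass $q^{-2}\mathbf 1_c$, where $q$ is large. Observe $B_j'$ for each $j$ with $Y_j\ne1$. Then collapse every $B_j$ to a point, and observe that point $n_j$ times if $Y_j\neq 1$.

Lemmas 2.3 and 2.2(3) give a unit vector $\lambda$ with the following property. The functional $p$ vanishes on the left side of (2.2) multiplied by any product of at most $q$ factors $q^2\partial_h^{n-1}x_1(h)$, where $h=q^{-2}\mathbf 1_c$. If the observations have probability zero, this holds for every $\lambda$. As $q\to\infty$ these factors tend to $x_{n,c}$, so any limit point of the vectors $\lambda$ satisfies (2.2). ∎

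We apply this with $Y_j=\partial_{\varepsilon_jg'}x_1(g)$, where $g,g'$ are positive and the $\varepsilon_j$ are small positive rationals.

**Lemma 2.5.** *Map $R$ into a commutative differential $\mathbb R$-algebra in which these relations hold and $x_1(g),x_2(g)$ are invertible. Put $y=x_1(g)x_1(g')/x_2(g)$.*

1. *The elements $\varepsilon\,\partial y/(1+\varepsilon y)$, for small positive rationals $\varepsilon$ with $1+\varepsilon y$ invertible, span a space of dimension at most $m+2$.*
2. *If $\partial y=0$ for all $g'$, then $x_{n,c}=(n-1)!\,\vartheta_cv^n$, where $v$ is invertible, $\partial v=v^2$ and $\partial\vartheta_c=0$.*

*Proof.* For $Y=\partial_{\varepsilon g'}x_1(g)=x_2(g)(1+\varepsilon y)$ we have

$$\frac{\partial_{\varepsilon g'}Y}{Y}=\varepsilon x_1(g')+\frac{x_3(g)}{x_2(g)}+\frac{\varepsilon\,\partial y}{1+\varepsilon y}.$$

By (2.2), any $m+1$ of these quotients are linearly dependent. This gives (1).

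For (2) put $v=x_2(g)/x_1(g)$. By assumption $\vartheta_c=x_{1,c}/v$ has derivative zero. Then $\partial x_1(g)=vx_1(g)$ gives $\partial v=v^2$, and the formula follows by differentiation. ∎

**Proposition 2.6.** *There is $N_0$ such that $I$ contains every product of $N_0$ elements from the list*

$$3x_{3,c}x_{3,c'}-2x_{2,c}x_{4,c'}\quad(c,c'\in[d]),\qquad x_1(\mathbf 1)x_3(\mathbf 1)-2x_2(\mathbf 1)^2 .$$

*Proof.* In a commutative $\mathbb Q$-algebra with a derivation, the radical of a differential ideal is an intersection of prime differential ideals [11, Chs. I–II]. So it suffices to show that the listed elements vanish in the fraction field of $R$ modulo any such prime containing $I$.

This is clear if all $x_{2,c}$ vanish there. Otherwise choose a positive $g$ with $x_2(g)\ne0$, so that also $x_1(g)\ne0$. If $\partial y\ne0$ for some positive $g'$, then $y$ is transcendental over $\mathbb R$. The elements $1/(1+\varepsilon y)$ are then linearly independent, contrary to Lemma 2.5(1). Hence Lemma 2.5(2) applies, and the listed elements vanish. ∎

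## 3 Conjugacy and conditional distributions of atoms

In this section we find the distribution of finitely many atoms given the others. We first show that the coefficients in (2.2) come from one finite dimensional space of functions. We then turn the relations into a system of commuting operators, and solve it by the Laplace transform.

The *Campbell measure* $C_k(dw,c,d\eta)$ of $\nu$ is obtained by summing over ordered lists $(w_1,c_1),\dots,(w_k,c_k)$ of distinct atoms, with $\eta$ the remaining configuration. Disintegrating the finite measure $w_1\cdots w_kC_k$, we write $C_k=\rho_\eta(dw,c)\,\bar C_k(d\eta)$. The measure $\rho_\eta$ is symmetric and is carried by the simplex $\sum w_j=t:=1-|\eta|$. On this simplex $dw$ means $dw_1\cdots dw_{k-1}$.

A *quasi-polynomial* is a finite linear combination of functions $s^r\log^ls$ on $(0,\infty)$, with $r\in\mathbb C$ and integers $l\ge0$.

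**Theorem 3.1.** *There are integers $N,k_0$ and real functions $\phi=(\phi_1,\dots,\phi_q)$ on $(0,\infty)\times[d]$, quasi-polynomial in the first variable, with the following properties.*

1. *$\nu$-almost every configuration has either fewer than $k_0$ atoms, or infinitely many atoms and no dust.*
2. *For $k\ge k_0$ and almost every $\eta$ with infinitely many atoms,*
$$\rho_\eta(dw,c)=Q\Big(\sum_{j=1}^k\phi(w_j,c_j)\Big)\frac{dw}{w_1\cdots w_k}.$$
*Here $Q$ is a polynomial of degree at most $N$ that depends on $\eta$ and on the number of $c_j$ of each colour.*

There is nothing to prove if $K$ is almost surely bounded, so we assume that it is not.

### 3.1 A fixed space of coefficients

Let $\Omega=\{\operatorname{Re}z>1\}\times\mathbb C^d$ and $(z,g)^+=(z+1,g)$. For $\boldsymbol\omega\in\Omega^k$ put $T_{\boldsymbol\omega}=T_{\omega_1}\cdots T_{\omega_k}$. Let $T^j_{\boldsymbol\omega}$ be the same product with $\omega_j$ replaced by $\omega_j^+$.

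Call a function on $\Omega^k$ *tame* if it is a polynomial in the $g_j$ whose coefficients are bounded holomorphic functions of the $z_j$. By Blaschke's condition, a bounded holomorphic function on the half-plane that vanishes on a progression $z_0+\mathbb N$ is zero.

Measures $\sigma_j$ are linearly dependent exactly when all determinants $\det(\sigma_j(G_l))$ vanish. For the families below these determinants are tame, so independence holds either nowhere or almost everywhere. Proposition 2.4 with $h_j=0$ concerns integers $z_j\ge2$ and positive $g_j$. By tameness it implies that

$$T^1_{\boldsymbol\omega}\nu,\dots,T^{m+1}_{\boldsymbol\omega}\nu\ \text{ are linearly dependent for all }\boldsymbol\omega\in\Omega^{m+1}.\tag{3.1}$$

Let $\overline{\mathcal M}$ be the space of complex measures on configurations, modulo those carried by a set $\{K<l\}$ with $l$ finite. The operators $T_\omega$ act on it.

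**Lemma 3.2.** *If $W\subset\overline{\mathcal M}$ is finite dimensional, then $T_{\boldsymbol\omega}$ is injective on $W$ for almost every $\boldsymbol\omega\in\Omega^k$.*

*Proof.* By Fubini's theorem we may take $k=1$. Suppose that $T_\omega\sigma$ vanishes on $\{K\ge l\}$ for a non-null set of $\omega$. Then this holds for all $\omega$. Hence the first Campbell measure of $\sigma$, weighted by $w$, vanishes on $\{K(\eta)\ge l\}$. Putting the atom back, we get $(\sum s_i)\sigma=0$ on $\{K>l\}$. This settles the case $\dim W=1$.

Suppose that $W$ is a counterexample of least dimension. We can choose $\omega_1$ such that $T_{\omega_1}|_W$ is neither injective nor zero. Its kernel and image have smaller dimension, so almost every $T_\omega$ is injective on both. Since $T_\omega$ commutes with $T_{\omega_1}$, it is then injective on $W$, a contradiction. ∎

Let $E_j$ denote the shift $\omega_j\mapsto\omega_j^+$ on functions on $\Omega^k$. We study the symmetric tame function

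$$M(\boldsymbol\omega)=\sum_c\int\prod_jw_j^{z_j}g_{j,c_j}\,\rho_\eta(dw,c),\qquad\text{which satisfies}\quad\sum_jE_jM=tM.\tag{3.2}$$

**Lemma 3.3.** *After restricting $\nu$ to a suitable set $\{K\ge l_0\}$, there are linearly independent quotients of tame functions $a_1,\dots,a_e$ on $\Omega$ with the following property. For all $k>e$ and almost every $\eta$ there are meromorphic functions $M_i$ such that*

$$E_jM=\sum_{i=1}^ea_i(\omega_j)M_i\qquad(j=1,\dots,k).\tag{3.3}$$

*Proof.* Let $\nu_l$ be the restriction of $\nu$ to $\{K\ge l\}$. Let $e(l)$ be the largest $e$ for which the $T^j_{\boldsymbol\omega}\nu_l$, $j\le e$, are independent for some $\boldsymbol\omega\in\Omega^e$. By (3.1) we have $1\le e(l)\le m$. Since $e(l)$ is non-increasing, it equals a constant $e$ for $l\ge l_0$. Replace $\nu$ by $\nu_{l_0}$. For almost every $\boldsymbol\omega\in\Omega^e$ the $T^j_{\boldsymbol\omega}\nu$ are then independent in $\overline{\mathcal M}$.

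Fix one such point $\boldsymbol\omega^0$. By Lemma 3.2 there is another such point $\boldsymbol\rho$ for which the $T_{\boldsymbol\rho}T^j_{\boldsymbol\omega^0}\nu$ are also independent. For almost every $\omega$ the $T_\omega T^i_{\boldsymbol\rho}\nu$ are independent, so the maximality of $e$ gives

$$T_{\omega^+}T_{\boldsymbol\rho}\nu=\sum_ia_i(\omega)\,T_\omega T^i_{\boldsymbol\rho}\nu.$$

By Cramer's rule the $a_i$ are quotients of tame functions. Applying further operators we obtain, for almost every $\boldsymbol\omega\in\Omega^k$,

$$T_{\boldsymbol\rho}T^j_{\boldsymbol\omega}\nu=\sum_ia_i(\omega_j)\,T_{\boldsymbol\omega}T^i_{\boldsymbol\rho}\nu .\tag{3.4}$$

For $k=e$ the left sides are independent almost everywhere, because they are independent at $\boldsymbol\omega^0$. Hence the $a_i$ are linearly independent.

For $k=e+1$ there is a nontrivial relation $\sum\lambda_jT^j_{\boldsymbol\omega}\nu=0$. By (3.4) and Lemma 3.2, almost everywhere it satisfies $\sum_j\lambda_ja_i(\omega_j)=0$ for all $i$. So $\lambda$ is proportional to the vector of cofactors, and

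$$\sum_j(-1)^j\det\big(a_i(\omega_l)\big)_{l\ne j}\;T^j_{\boldsymbol\omega}\nu=0.\tag{3.5}$$

Apply the operators of the remaining variables and disintegrate, using a countable dense set of points $\boldsymbol\omega$. For almost every $\eta$, the functions $E_jM$ then satisfy the relation (3.5) on every set of $e+1$ indices. This is equivalent to (3.3). ∎

### 3.2 Commuting operators

Let $A$ be the span of the $a_i$ and the function $z$, which is also a quotient of tame functions. Equation (3.3) persists for any basis of $A$, and we now write $e=\dim A$. Choose the basis so that $a_1=z$ and $a_2,\dots,a_{e'}$ span the functions in $A$ that do not depend on $z$. Below, $k$ is large in terms of $A$ and $N_0$ only.

We use the following fact repeatedly. If $n$ linearly independent meromorphic functions are evaluated on $n$ disjoint blocks of variables, the resulting matrix is invertible over the field of meromorphic functions. It has this consequence.

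(∗) *Suppose that $\sum_{i\le n}f_i(\omega_1,\dots,\omega_l)M_i=0$, where the $f_i$ are linearly independent, the $M_i$ are symmetric, and $k\ge nl$. Then all $M_i=0$.*

Let $\mathcal V$ be the space of all symmetric meromorphic functions on $\Omega^k$ that satisfy a system of the form (3.3). For $M'\in\mathcal V$ the functions $M'_i$ are unique and symmetric. We denote them by $v_iM'$.

For any set $J$ of $e$ indices, $v_i$ can be computed as a combination of the $E_j$, $j\in J$, with coefficients depending only on the variables in $J$. Membership in $\mathcal V$ is expressed by cofactor relations, each involving $e+1$ variables. Operators in disjoint sets of variables commute. Hence for $k\ge2e+1$ the $v_i$ preserve $\mathcal V$ and commute with each other. Thus $\mathcal V$ is a module over $\mathbb C[v]=\mathbb C[v_1,\dots,v_e]$, and on $\mathcal V$

$$E_j=\ell_{\omega_j},\qquad\text{where }\ \ell_\omega=\sum_ia_i(\omega)v_i .$$

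We also regard the $v_i$ as coordinates on $A$. Put $\Delta f(\omega)=f(\omega^+)-f(\omega)$, and extend the $a_i$ by functions $\tilde a_h$ to a basis of the span of $A$ and $A\cdot\Delta A$. Define quadratic forms $\pi_i$ and $\tilde\pi_h$ by

$$f\,\Delta f=\sum_i\pi_i(f)a_i+\sum_h\tilde\pi_h(f)\tilde a_h\qquad(f\in A).$$

Let $D$ be the derivation of $\mathbb C[v]$ with $Dv_i=\pi_i$. Consider the homogeneous ideals

$$\mathfrak a=(D^n\tilde\pi_h:\ n\ge0,\ \text{all }h),\qquad\mathfrak n=(v_{e'+1},\dots,v_e),\qquad\mathfrak p=(v_2,\dots,v_e).$$

Since $z\,\Delta z=z$, we have $D\mathfrak p\subset\mathfrak p$ and $\mathfrak a\subset\mathfrak p$.

**Lemma 3.4.** *We have $\mathfrak aM=0$, and for every $Q\in\mathbb C[v]$,*

$$t\,QM=(DQ)M+\sum_j\ell_{\omega_j}QM.\tag{3.6}$$

*Proof.* Put $S=\sum_jE_j$. For $M'\in\mathcal V$, applying $S$ to the equation for $E_lM'$ gives

$$E_lSM'=\sum_ia_i(\omega_l)\,(Sv_iM'+\pi_iM')+\sum_h\tilde a_h(\omega_l)\,\tilde\pi_hM'.$$

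Suppose that $SM'\in\mathcal V$. Then (∗) gives $\tilde\pi_hM'=0$ and $v_iSM'=Sv_iM'+\pi_iM'$. In particular $Sv_iM'\in\mathcal V$.

By induction on the degree, $QSM=SQM+(DQ)M$. Together with (3.2) this gives (3.6). So the annihilator of $M$ is stable under $D$, and it contains the $\tilde\pi_h$. ∎

**Lemma 3.5.** *Some power of $\mathfrak n$ is contained in $\mathfrak a$.*

*Proof.* By the Nullstellensatz it suffices to show that every zero $f\in A$ of $\mathfrak a$ has the form $\beta z+\alpha(g)$. Assume $f\ne0$, and let $f_u$ be the integral curve of the vector field $\pi=(\pi_i)$ through $f$. All derivatives of $\tilde\pi_h(f_u)$ vanish at $u=0$, so $\frac d{du}f_u=f_u\,\Delta f_u$.

Work on a ball in $\Omega$, with centre $o$, on which $A$ and $\Delta A$ consist of holomorphic functions and $f$ has no zero. There $f_u/f=e^{\gamma_u}$, where $\gamma_u=\int_0^u\Delta f_{u'}\,du'\in\Delta A$. Consider

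$$\Sigma=\{(\psi,\gamma)\in f^{-1}A\times(\Delta A+\mathbb C):\ d\psi=\psi\,d\gamma,\ \psi(o)=1,\ \gamma(o)=0\}.$$

This is an algebraic subset of a finite dimensional space. For each $\omega$ in the ball, its image under $(\psi,\gamma)\mapsto(\gamma(\omega),\psi(\omega))$ is constructible and lies in the graph of the exponential function. Such a set is finite, because the exponential function is transcendental. Finitely many values determine $\gamma$, so $\Sigma$ is finite.

The continuous curve $\gamma_u-\gamma_u(o)$ is therefore zero. Thus $\Delta f$ is a constant $\beta$, and $f-\beta z$ is periodic in $z$. For generic $g$ it is a quotient of bounded holomorphic functions of $z$, so Blaschke's condition makes it independent of $z$. ∎

**Lemma 3.6.** *There is $N$, independent of $k$ and $\eta$, such that $\mathfrak p^NM=0$.*

*Proof.* By Proposition 2.6, for almost every $\eta$,

$$\prod_{i=1}^{N_0}(3E_{2i-1}-2E_{2i})M=0\quad\text{on the slice }\ z_{2i-1}=2,\ z_{2i}=3\ \ (i\le N_0).\tag{3.7}$$

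Compute the $v_i$ by means of the last $e$ variables. For generic values of these variables, every element of $\mathbb C[v]M$ is then tame in the other variables and satisfies (3.7).

Let $M'\in\mathbb C[v]M$ be killed by $\mathfrak n$. Put $\alpha_g=\sum_{i=2}^{e'}a_i(g)v_i$, so that $E_j=z_jv_1+\alpha_{g_j}$ on $\mathbb C[v]M'$. For $Q\in\mathbb C[v]$ let

$$H_Q=\prod_{i=1}^{N_0}(3\alpha_{g_{2i-1}}-2\alpha_{g_{2i}})\,QM'.$$

By (3.7), every $H_Q$ vanishes on the slice, for generic values of the other variables. Moreover,

$$E_jH_Q=z_jH_{v_1Q}+\sum_{i=2}^{e'}a_i(g_j)H_{v_iQ}.$$

So every $H_Q$ vanishes on all translates of the slice by nonnegative integer vectors. Since it is bounded in $z_1,\dots,z_{2N_0}$, it vanishes identically.

The functions $3a_i(g)-2a_i(g')$, $2\le i\le e'$, are linearly independent, and so are their tensor products. Applying (∗) to $H_1=0$, we get $\mathfrak p^{N_0}M'=0$.

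We have shown that $\mathfrak p^a\mathfrak n^{j+1}M=0$ implies $\mathfrak p^{a+N_0}\mathfrak n^jM=0$. Lemmas 3.4 and 3.5 provide the starting point for a descent in $j$. ∎

### 3.3 Proof of Theorem 3.1

**Step 1. The number of atoms and the dust.** Take $k_0\ge\max(l_0,2N)$ so large that Section 3.2 applies for $k\ge k_0$. The operator $z_2E_1-z_1E_2$ acts on $\mathcal V$ as a combination of $v_2,\dots,v_e$. So Lemma 3.6 gives

$$\prod_{i=1}^N(z_{2i}E_{2i-1}-z_{2i-1}E_{2i})M=0.\tag{3.8}$$

Integrate this, with all $g_j=\mathbf 1$, over those $\eta$ that have no atoms. There $C_k$ is finite, so the identity extends to $\operatorname{Re}z_j\ge0$. Put $z_{2i-1}=0$ for $i\le N$, and all other $z_j=1$. We find that $w_1\cdots w_k$ has integral zero. Hence $\nu(K=k)=0$ for every finite $k\ge k_0$.

Now restrict $\nu$ to infinite configurations, and write $T_n=T_{(n,\mathbf 1)}$. By (3.8) and Proposition 2.6, the positive measure $T_2^{k_0}\nu$ is killed by a power of $T_1T_3-2T_2^2$ and by a power of $(T_1+|b|)T_3-2T_2^2$. It is therefore killed by a power of their difference $|b|T_3$. By positivity, $b=0$ almost surely. This proves (1).

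**Step 2. A differential equation with nilpotent coefficients.** Let $B=\mathbb C[v]/(\mathfrak a+\mathfrak p^N)$, with homogeneous parts $B_n$. The derivation $D$ acts on $B$, and in $B$

$$D\ell_\omega=\ell_\omega(\ell_{\omega^+}-\ell_\omega).\tag{3.9}$$

The algebra $\Lambda=B/(v_1-1)$ is finite dimensional and local. Its maximal ideal $\mathfrak m$ satisfies $\mathfrak m^N=0$. Now $B$ and its ideals $\mathfrak p^iB$ are finitely generated graded modules over $\mathbb C[v_1]$. So there is $n_0$ such that, for $n\ge n_0$, the projection $B_n\to\Lambda$ is bijective and maps $B_n\cap\mathfrak p^iB$ onto $\mathfrak m^i$.

Solve $\xi'(u)=-\pi(\xi(u))$ in $A\otimes\Lambda$, where the coordinates of $\xi(1)$ are the classes of the $v_i$. With $\xi=u^{-1}(a_1+y)$ and $y\in A\otimes\mathfrak m$, the equation becomes

$$uy'=y-d\pi(a_1)y-\pi(y).$$

Modulo $\mathfrak m^{i+1}$, the last term depends only on $y$ modulo $\mathfrak m^i$. By induction on $i$, the solution exists on $(0,\infty)$ and its coordinates are quasi-polynomials.

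Put $\iota(Q)=Q(\xi(u))$, so that $\iota(DQ)=-\iota(Q)'$. For $Q\in\mathfrak a+\mathfrak p^N$ all derivatives of $\iota(Q)$ vanish at $u=1$. Hence $\iota$ is defined on $B$.

For $\omega=(z,g)$ away from the poles of the $a_i$, put $Z_\omega(u)=\exp\big(-\int_1^u\iota(\ell_\omega)\big)$. By nilpotency there is a finite dimensional space $\mathcal E_1$ of quasi-polynomials, independent of $\omega$ and $n$, such that

$$Z_\omega\in u^{-z}(1+\mathcal E_1\otimes\mathfrak m),\qquad\iota(B_n)\subset u^{-n}\mathcal E_1\otimes\Lambda.$$

When $\operatorname{Re}z$ is large, $Z_\omega$ is therefore the Laplace transform of

$$\Gamma(z)^{-1}w^{z-1}(1+\chi_\omega(w)),\qquad\chi_\omega\in\mathcal E_2\otimes\mathfrak m,\tag{3.10}$$

where $\mathcal E_2$ is another fixed finite dimensional space of quasi-polynomials.

**Step 3. Identification of the moments.** Fix $\eta$. Choose $\boldsymbol\omega$ with all $\operatorname{Re}z_j$ large, and such that its nonnegative integer shifts avoid the poles of the $a_i$ and of all $QM$. This excludes only a null set. For $Q\in B$ define

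$$\mathrm{ev}(Q)=(QM)(\boldsymbol\omega),\qquad\nabla Q=DQ+\sum_j\ell_{\omega_j}Q,\qquad\mathcal J(Q)=\mathcal L^{-1}\Big[\iota(Q)\prod_jZ_{\omega_j}\Big](t)\in\Lambda,$$

where $\mathcal L^{-1}$ is the inverse Laplace transform. By (3.6), $\mathrm{ev}\circ\nabla=t\,\mathrm{ev}$. Since $\nabla$ corresponds to $-d/du$ inside the bracket, also $\mathcal J\circ\nabla=t\mathcal J$.

We claim that $\mathcal J:B_{n_0}\to\Lambda$ is bijective. Identify the two spaces by the projection, and let $D_0=v_1^{-1}D$ on $B_{n_0}$. The maps $\mathcal J$ and $D_0$ preserve the filtration by the $\mathfrak m^i$. On each quotient $\mathfrak m^i/\mathfrak m^{i+1}$, the equation $-\iota(Q)'=\iota(v_1)\iota(D_0Q)$ shows that $\iota$ acts as $u^{-D_0}$. With $\bar z=\sum z_j$, the map $\mathcal J$ acts there as

$$t^{\bar z+D_0-1}\,\Gamma(\bar z+D_0)^{-1}.$$

This is invertible for large $\operatorname{Re}\bar z$, which proves the claim.

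From $\mathcal J\nabla=t\mathcal J$ and equality of dimensions, it follows inductively that $\nabla:B_n\to B_{n+1}$ is bijective for $n\ge n_0$. Define a linear functional $\varphi$ on $\Lambda$ by $\mathrm{ev}=\varphi\circ\mathcal J$ on $B_{n_0}$. The same identity then holds on every $B_n$ with $n\ge n_0$.

Apply it to $Q=\prod_j\prod_{l=0}^{n_j-1}\ell_{(z_j+l,g_j)}$, where $\sum n_j\ge n_0$. On one side, $\mathrm{ev}(Q)=(\prod_jE_j^{n_j}M)(\boldsymbol\omega)$. On the other, (3.9) gives

$$\iota(Q)\prod_jZ_{\omega_j}=\prod_j(-d/du)^{n_j}Z_{\omega_j}.$$

By (3.10) and the convolution theorem, the two finite measures

$$\prod_jw_j^{z_j}\sum_c\prod_jg_{j,c_j}\,\rho_\eta(dw,c)\qquad\text{and}\qquad\varphi\Big(\prod_j(1+\chi_{\omega_j}(w_j))\Big)\prod_j\frac{w_j^{z_j-1}}{\Gamma(z_j)}\,dw$$

have the same moments of degree at least $n_0$. Since $\sum w_j=t$ on the simplex, they are equal.

The tensors $g_1\otimes\dots\otimes g_k$ for admissible $\boldsymbol\omega$ span $(\mathbb C^d)^{\otimes k}$. Hence each $\rho_\eta(dw,c)$ has a density with respect to $dw/(w_1\cdots w_k)$. As $\mathfrak m^N=0$, this density is a linear combination of products of fewer than $N$ factors $\chi(w_j)$, with $\chi\in\mathcal E_2$ and distinct $j$.

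Average over the permutations that preserve the colouring $c$. By inclusion and exclusion, the density becomes a polynomial of degree less than $N$ in the sums $\sum_{j:c_j=c_0}\chi(w_j)$, where $\chi$ now ranges over products of fewer than $N$ elements of $\mathcal E_2$. Taking real and imaginary parts gives (2). ∎

## 4 Classification of conjugable priors

In this section we prove the Main Theorem. First we pass from the conditional distributions of Theorem 3.1 to the prior itself. Then we construct the conjugate families needed for the converse.

### 4.1 Proof of the decomposition (1.1)

Let $\Pi^0$ be the part of $\Pi$ that comes from finite configurations. By Theorem 3.1(1) it has the stated form. If nothing else remains, we are done. Otherwise replace $\nu$ by its normalized restriction to infinite configurations. It has no dust, and it still satisfies $T_f\nu=0$ for $f\in I$. Until Step 4 we assume that almost surely every colour occurs infinitely often.

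We may take each $\phi_i$ to be the real or imaginary part of a function $1_{\{c=c_0\}}s^r\log^ls$. In Theorem 3.1(2), the sum $\sum w_j$ and the colour counts are fixed. So we may also assume that the $\phi_i$, the function $s$ and the colour indicators are linearly independent.

The vectors $(1,\partial_s\phi(s,c))$, with $s$ in any interval and $c\in[d]$, then span $\mathbb R^{q+1}$. Suppose that each colour occurs at least $q+2$ times among $c_1,\dots,c_k$. By analyticity,

$$\Phi_k=\sum_{j\le k}\phi(w_j,c_j)\quad\text{is a submersion at almost every point of each simplex.}\tag{4.1}$$

List the atoms $(w_j,c_j)$ in size-biased order. Put $e^{-\tau_j}=1-w_1-\dots-w_j$, and use the coordinates $\mathbf e=(\tau_j-\tau_{j-1},c_j)_{j\ge1}$. By Sethuraman's construction [18], the prior $\mathcal D(\theta\cdot\mu)$ corresponds to the following law $\mathsf P_\theta$. The gaps $\tau_j-\tau_{j-1}$ are exponential with rate $|\theta|$, the colours have law $\theta/|\theta|$, and all these variables are independent. By the law of large numbers, $\mathsf P_\theta$-almost surely

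$$\theta_c=\lim_{\varepsilon\to0}\frac{\#\{j:\ w_j>\varepsilon,\ c_j=c\}}{\log(1/\varepsilon)}.\tag{4.2}$$

**Step 1. A dominating mixture of the $\mathsf P_\theta$.** Let $\mathcal F_k$ be generated by $\tau_k$, the colour counts among the first $k$ atoms, and all later coordinates. Let $U_k$ be the kernel that resamples the first $k$ gaps uniformly given their sum, and independently permutes the first $k$ colours at random. For $k\ge k_0$, let $G_k\in\mathcal F_k$ be the event that each colour occurs at least $q+2$ times among the first $k$ atoms. These events increase to an event of full measure.

Size-biasing multiplies $C_k$ by $\prod_{j\le k}w_je^{\tau_{j-1}}$, and $dw=\prod_{j<k}e^{-\tau_j}d\tau_j$. So Theorem 3.1(2) says that

$$\nu=Q_k(\Phi_k)\cdot\nu U_k\quad\text{on }G_k,$$

where $Q_k$ is an $\mathcal F_k$-measurable polynomial of degree at most $N$. By (4.1), $Q_k$ is unique and $Q_k(\Phi_k)\ne0$ almost everywhere for $\nu U_k$. For $l>k$, conditioning on $\mathcal F_k$ shows that $Q_k(y)$ is a positive multiple of $Q_l(y+\Phi_l-\Phi_k)$.

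Let $\beta_k$ be the Euclidean norm of the coefficients of the highest nonzero homogeneous part of $Q_k$. Translation does not change this part. Therefore

$$Q_{\mathbf e}(y)=\beta_k^{-1}Q_k(y+\Phi_k)\qquad(\mathbf e\in G_k)\tag{4.3}$$

does not depend on $k$.

Put $F(\mathbf e)=Q_{\mathbf e}(0)$ and $\gamma=F^{-1}\nu$. On $G_k$ we have $\gamma=\beta_k\cdot\nu U_k$. Letting $k\to\infty$, we see that $\gamma$ is invariant under every $U_l$.

The measure $\gamma$ is finite on each event $G_k\cap\{1/n\le\tau_k\le n\}$. Indeed, $\int|Q(\Phi_k)|\,dU_k$ is positive and lower semicontinuous in $(\tau_k,Q)$, where $Q$ ranges over the polynomials of degree at most $N$ and norm one. So it is bounded below, and $\beta_k$ is bounded on this event.

Let $H$ be an event of finite $\gamma$-measure that depends on the first $k$ coordinates. Under $\gamma|_H$, the sequence of later coordinates is invariant under every $U_l$. Positive variables whose initial segments are uniform given their sums are a mixture of i.i.d. exponential sequences [4]. Apply this to the gaps given the colours, and then de Finetti's theorem to the colours given the rate. It follows that the later coordinates have law $\int\mathsf P_\theta\,\kappa_H(d\theta)$. Here $\theta$ is positive, since all colours occur infinitely often.

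For two such events, exchanging two blocks of coordinates gives

$$\mathsf P_\theta(H')\,\kappa_H(d\theta)=\mathsf P_\theta(H)\,\kappa_{H'}(d\theta).$$

Fix $H'=G_k\cap\{1/2\le\tau_k\le2\}$ with $k$ large, and put $\kappa'=\mathsf P_\theta(H')^{-1}\kappa_{H'}$. Then $\gamma=\int\mathsf P_\theta\,\kappa'(d\theta)$. Hence the limit (4.2) exists $\nu$-almost surely, and the conditional law $\nu^\theta$ given this limit is proportional to $F\,\mathsf P_\theta$.

**Step 2. The density is a polynomial in convergent power sums.** Fix a typical $\theta$ and work under $\mathsf P_\theta$. Split $\phi=\phi^++\phi^-$ into the coordinates with $\operatorname{Re}r>0$ and those with $\operatorname{Re}r\le0$. The series $\Phi^+=\sum_j\phi^+(w_j,c_j)$ converges almost surely, since the $w_j$ decay exponentially.

By (4.3), a finite permutation of the coordinates only translates $Q_{\mathbf e}$. By the Hewitt–Savage law, the subspace $W=\{y:\partial_yQ_{\mathbf e}=0\}$ is therefore deterministic. We show that $W$ contains all coordinate directions of $\phi^-$.

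Obtain $\mathbf e'$ from $\mathbf e$ by resampling gaps $j$ and $j+1$ uniformly given their sum. This preserves $\mathsf P_\theta$ and changes only the atoms $j$ and $j+1$. Let $y_j$ be the resulting change in $\Phi_{j+1}$, so that $Q_{\mathbf e'}=Q_{\mathbf e}(\cdot+y_j)$. Approximating $Q_{\mathbf e}$ by functions of finitely many coordinates, we get $Q_{\mathbf e}(\cdot+y_j)\to Q_{\mathbf e}$ in probability as $j\to\infty$.

Translation by $y_j$ thus tends to the identity on the span of $Q_{\mathbf e}$ and its derivatives. This translation is unipotent, and its logarithm is $\partial_{y_j}$. Hence $\partial_{y_j}Q_{\mathbf e}\to0$. So $\lambda(y_j)\to0$ in probability for every linear form $\lambda$ that vanishes on $W$.

Fix such a $\lambda$ and a colour $c$, and let $\psi(s)=\lambda(\phi^-(s,c))$. The contribution of $\phi^+$ to $\lambda(y_j)$ tends to zero. On $\{c_j=c_{j+1}=c\}$ the contribution of $\phi^-$ is $\chi_u(\tau_{j-1})$, where

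$$\chi_u(\tau)=\psi(e^{-\tau}u_1')+\psi(e^{-\tau}u_2')-\psi(e^{-\tau}u_1)-\psi(e^{-\tau}u_2).$$

The vector $u$ is independent of $\tau_{j-1}$. Its law does not depend on $j$, and has full support among positive vectors with $u_1+u_2=u_1'+u_2'<1$.

The gamma laws of the $\tau_j$ are asymptotically translation invariant in total variation. So $\chi_u(\tau_{j-1}+a)\to0$ in probability for each $a$. The functions $\chi_u$ lie in one finite dimensional translation invariant space, on which finitely many evaluations give a norm. Consequently, for almost every $u$, some sequence of translates $\chi_u(\cdot+\tau)$ with $\tau>0$ tends to zero.

But $\chi_u$ is a sum of terms $\tau^le^{-r\tau}$ with $\operatorname{Re}r\le0$. For each $r$, translation by $\tau$ multiplies the leading coefficient by a number of modulus at least one. Hence $\chi_u=0$. It follows that $\psi$ is affine, and so $\psi=0$ by the choice of $\phi^-$. This proves the assertion about $W$.

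The polynomial $Q_{\mathbf e}(\cdot-\Phi^+)$ is now invariant under finite permutations, and hence deterministic. Dropping the coordinates $\phi^-$ from the notation, we obtain

$$\nu^\theta=Q_\theta(\Phi)\,\mathsf P_\theta,\qquad\Phi=\sum_j\phi(w_j,c_j),\tag{4.4}$$

where $Q_\theta$ is a polynomial and all exponents in $\phi$ have positive real part.

**Step 3. The polynomial is constant for all but $m+2$ values of $\theta$.** The change of variables in Step 1 shows that the Campbell measure of $\mathsf P_\theta$ is

$$\prod_{j\le k}\frac{\theta_{c_j}}{w_j}\;dw\;\varpi_\theta(d\eta).\tag{4.5}$$

Here $\varpi_\theta$ is the image of $a^{|\theta|-1}da\otimes\mathsf P_\theta$, $0<a<1$, under multiplication of all atoms by $a$.

Let $\Lambda_\theta$ be the local algebra of real differential operators with constant coefficients, modulo those that kill $Q_\theta$. Map $R$ to the $\Lambda_\theta$-valued analytic functions of $u>0$ by

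$$\iota_\theta(x_{n,c})=\theta_c\int_0^\infty s^{n-1}e^{-us}\exp(\partial_{\phi(s,c)})\,ds .$$

This homomorphism turns $\partial$ into $-d/du$. Modulo nilpotents, it sends $x_{n,c}$ to $(n-1)!\,\theta_cu^{-n}$.

For $f$ without constant term, (4.4) and (4.5) show that $T_f\nu^\theta$ has the $\varpi_\theta$-density

$$\big(\mathcal L^{-1}[\iota_\theta f](1-|\eta|)\,Q_\theta\big)(\Phi(\eta)).$$

This is a real analytic function of $(|\eta|,\Phi(\eta))$, and this pair has an absolutely continuous distribution by (4.1). So $T_f\nu^\theta=0$ implies $\iota_\theta f=0$.

The limit (4.2) is unchanged when finitely many atoms are deleted. Hence $T_f\nu=0$ implies $T_f\nu^\theta=0$ for almost every $\theta$. Outside one null set of $\theta$, the map $\iota_\theta$ therefore kills all relations used in Lemma 2.5 with $g=\mathbf 1$ and rational $g'$. We discard this null set.

Suppose that $\iota_\theta(\partial y)=0$ for all $g'$. Lemma 2.5(2) then gives $\iota_\theta(x_{1,c})=\vartheta_c/(u+\beta)$, with $\vartheta_c,\beta\in\Lambda_\theta$ and $\beta$ nilpotent. Inverting the Laplace transform and letting $s\to0$, we obtain $\vartheta_c=\theta_c$ and $\partial_{\phi(s,c)}=-\beta s$. Since the $\phi_i$ and $s$ are linearly independent, $Q_\theta$ is constant.

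Now let $\theta^1,\dots,\theta^n$ be distinct values with nonconstant $Q_\theta$. As $\partial y$ is linear in $g'$, there is a positive rational $g'$ such that all $\iota_{\theta^i}(\partial y)$ are nonzero and the numbers $\theta^i\cdot g'$ are distinct.

Under $\iota_{\theta^i}$, the element $y$ becomes $\theta^i\cdot g'$ plus a nilpotent. So $\varepsilon\,\partial y/(1+\varepsilon y)$ becomes a nonzero rational function of $\varepsilon$ that vanishes at $0$ and is bounded at infinity. It must have a pole, and the only possible one is $-1/(\theta^i\cdot g')$. Applying suitable linear functionals gives $n$ scalar rational functions with distinct poles, which are linearly independent. Lemma 2.5(1), applied to the product of the maps $\iota_{\theta^i}$, yields $n\le m+2$.

For the other values of $\theta$ we have $\nu^\theta=\mathsf P_\theta$. These give the integral in (1.1).

For an exceptional value, expand $Q_\theta(\Phi)$ into sums over distinct atoms, of prescribed colours $c_i$, of products $\prod_is_i^{r_i}\log^{l_i}s_i$ with $\operatorname{Re}r_i>0$. By (4.5), a sum without logarithms gives the marked atoms the density $\prod_i\theta_{c_i}w_i^{r_i-1}\,(1-\sum w_i)^{|\theta|-1}$, and the other atoms a scaled copy of $\mathsf P_\theta$. It therefore contributes a multiple of $\mathcal D_{\theta,\mathbf c,\mathbf r}$. Logarithms arise by differentiation in $\mathbf r$. This proves (1.1) under our assumption on the colours.

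**Step 4. Removal of the assumption on the colours.** Put $\tilde\mu_c=\frac12\mu_c+\frac1{2d}\sum_{c'}\mu_{c'}$. The natural prior $\mu\mapsto\Pi(\tilde\mu)$ is conjugable of order $m$. Its configuration is obtained by recolouring the atoms independently, each colour having probability at least $1/(2d)$. So Steps 1–3 apply to it.

By (4.2) and the law of large numbers, every parameter $\theta'$ that occurs satisfies $\theta'_c\ge|\theta'|/(2d)$. Thus $\theta'\cdot\mu=\theta\cdot\tilde\mu$, with $\theta_c=2\theta_c'-|\theta'|/d\ge0$. Moreover, each $\mu_c$ is a linear combination of the $\tilde\mu_{c'}$, and an elementary term is multilinear in the measures from which its extra atoms are drawn. Hence an identity of the form (1.1) holds at every $\tilde\mu$.

Over a finite set the $\tilde\mu$ fill a subset of $\mathcal P(\mathcal X)^d$ with nonempty interior. The moments of both sides of (1.1) are polynomials in the masses, as in Lemma 2.2(3). So (1.1) holds for all $\mu$ over finite sets, and hence over every measurable space. ∎

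### 4.2 Proof of the converse

Before normalization, updating is multiplication by $P\{j\}$. Both this operation and push-forward are linear. Orders add under sums, and the real part of a complex natural prior is a signed natural prior. So we may treat each term of (1.1) separately, allowing complex values.

The measures $\int\mathcal D(\theta\cdot\mu+\alpha)\,\kappa(d\theta)$, with $\alpha$ and $\kappa$ finite nonnegative measures, have order at most $d+1$. They form a class that is closed under both operations.

For the elementary terms, let $\mathcal X$ be finite and put

$$\mathcal I\Big(\prod_{j\in\mathcal X}u_j^{-r_j}\Big)=\frac{Dir\big((r_j)_j\big)}{\Gamma(\sum_jr_j)}.$$

Here each $r_j$ is zero or has positive real part, and not all are zero. Extend $\mathcal I$ to logarithmic factors by differentiating in the nonzero $r_j$, and then extend it linearly. Under $\mathcal I$, multiplication by $P\{j\}$ corresponds to $-\partial/\partial u_j$. Merging points corresponds to identifying their variables.

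The elementary terms with parameter $\theta$ span the same space as the expressions

$$\mathcal I\Big(\prod_ju_j^{-\alpha_j}\prod_{i=1}^L\sum_j\mu_{c_i}\{j\}\,u_j^{-r_i}\log^{l_i}u_j\Big),\qquad\alpha=\theta\cdot\mu.\tag{4.6}$$

Fix one of them. Take commuting symbols $\epsilon_1,\dots,\epsilon_L$ with $\epsilon_i^2=0$. Let $\mathcal N$ be the algebra without unit generated by the $\epsilon_iu^{-r_i}\log^lu$ with $l\le l_i$. It is finite dimensional and stable under $u\,d/du$, and $\mathcal N^{L+1}=0$. Consider the class of measures

$$\mathcal I\Big(\text{coefficient of }\epsilon_1\cdots\epsilon_L\text{ in }\prod_jZ_j(u_j)\Big),\qquad Z_j\in u^{-\alpha_j}(\mathbb C+\mathcal N),\tag{4.7}$$

where $\alpha$ is any nonzero nonnegative measure on $\mathcal X$. It contains (4.6), as one sees by taking

$$Z_j=u^{-\alpha_j}\exp\Big(\sum_i\epsilon_i\,\mu_{c_i}\{j\}\,u^{-r_i}\log^{l_i}u\Big).$$

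The admissible functions $Z_j$ are closed under products and differentiation. So the class is closed under both operations.

It remains to bound the order. If the measure (4.7) is nonzero, then at most $L$ points $j$ have $Z_j\in u^{-\alpha_j}\mathcal N$. At every other point, $Z_j$ is a constant multiple of $u^{-\alpha_j}e^{\beta_j}$ with $\beta_j\in\mathcal N$. The coordinates of the $\beta_j$ in a basis of $\mathcal N$ form $\dim\mathcal N$ complex measures on $\mathcal X$.

Expand $\exp\sum_j\beta_j(u_j)$ into its finite power series. This writes (4.7) as a linear combination of expressions of the type (4.6). They involve only $\alpha$, these complex measures, and the Dirac measures at the exceptional points. Hence the order is at most $1+4\dim\mathcal N+L$. This completes the proof of Theorem 1.3. ∎

## 5 Dirichlet measures characterized

In this section we first prove a converse to the naturality theorem of [2, 9]. We then apply our results to known classes of priors, and show that the term $\Xi$ does occur. We write $\mathcal M^*(\mathcal X)$ for the nonzero finite nonnegative measures, and $x_n=x_{n,1}$ when $d=1$.

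**Theorem 5.1.** *Let $\Pi:\mathcal M^*\to\mathcal P^2$ be a natural transformation. Suppose that, over finite sets, the posterior of each $\Pi(\alpha)$ after one observation is again a value of $\Pi$. Then for each $a>0$, one of the following holds for all probability measures $\mu$:*

- *$\Pi(a\mu)=\mathcal D(\theta\mu)$ for some $\theta=\theta(a)>0$;*
- *$\Pi(a\mu)$ is the point mass at $\mu$;*
- *$\Pi(a\mu)$ is the law of $\delta_Y$ with $Y\sim\mu$.*

*Proof.* Consider the natural prior $\mu\mapsto\Pi(a\mu)$. The proof of Proposition 2.4 with $m=1$, $Y_0=x_1$, $Y_1=1$ and $h_0,h_1>0$ uses one observation only. It shows that $x_2$ and $x_1^2$ are linearly dependent modulo $I$.

If $p(x_2)=0$, there are no atoms. If $p(x_1^2)=0$, there is a single atom of mass one. Otherwise $\theta x_2\equiv x_1^2$, where $\theta=p(x_1^2)/p(x_2)$. Since $\partial I\subset I$, induction gives $x_n\equiv(n-1)!\,\theta^{1-n}x_1^n$. By (2.1), $p(x_1^n)=(1+n/\theta)\,p(x_1^{n+1})$. With $n=\sum n_j$ we obtain

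$$p(x_{n_1}\cdots x_{n_k})=\frac{\theta^k\prod_j(n_j-1)!}{\theta(\theta+1)\cdots(\theta+n-1)}.$$

This is the Ewens formula, which gives the partition probabilities of $\mathcal D(\theta\mu)$ [1]. By Lemma 2.2(3), the two priors coincide. ∎

**Corollary 5.2.** *No Pitman–Yor prior with positive discount is conjugable, of any order. The normalization of a homogeneous completely random measure with infinitely many jumps is conjugable only if it is a Dirichlet process.*

*Proof.* For a Pitman–Yor prior with positive discount, the number of atoms larger than $\varepsilon$ grows like a power of $1/\varepsilon$ [17]. This contradicts the finiteness of the limit (4.2).

For the second assertion, let $\psi$ be the Laplace exponent of the total mass, and put $\psi_n=(-1)^{n-1}\psi^{(n)}$. The partition probabilities are [8]

$$p(x_{n_1}\cdots x_{n_k})=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_j\psi_{n_j}(u)\,du,\qquad n=\sum_jn_j.$$

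By Proposition 2.6, $p$ vanishes on an even power of $x_1x_3-2x_2^2$. All monomials in this power have the same $n$. Hence $\psi_1\psi_3=2\psi_2^2$, that is, $(1/\psi')''=0$. Since $\psi$ is finite and there are jumps, $\psi(u)=\theta\log(1+u/\beta)$ with $\theta,\beta>0$. This is the gamma process, whose normalization is a Dirichlet process [6]. ∎

**Example 5.3.** Fix $r>0$. The priors $\int\mathcal D(\alpha+r\delta_y)\,\beta(dy)$, with $\alpha\in\mathcal M^*(\mathcal X)$ and $\beta\in\mathcal P(\mathcal X)$, are mixtures in the sense of [1]. Over finite sets they are the flexible Dirichlet distributions of Ongaro and Migliorati [16]. They form a positive conjugate family in two measures: an observation $x$ replaces $\alpha$ by $\alpha+\delta_x$, and $\beta$ by the posterior law of $y$.

For $\alpha=\theta\mu$ and $\beta=\mu$, formula (4.5) shows that the configuration has density proportional to $\sum_is_i^r$ with respect to $\mathsf P_\theta$. So for $r\ne1$ this prior is not a mixture of the $\mathcal D(\theta'\mu)$, and the term $\Xi$ is needed. If $\theta$ is given a distribution with infinite support, Step 3 of Section 4.1 shows that the resulting prior is no longer conjugable.

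**Remark 5.4.** Theorem 1.3 leaves two questions open. It does not say which parametric components $\Pi^0$ are conjugable. It also does not say which terms $\Xi$ can be realized in a conjugate family that is positive at all values of its hyperparameters.
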